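# Weak Supervision Performance Evaluation without a Label Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fréchet bounds evaluate a classifier from weak labels alone, provided the joint law of the true and weak labels is correctly specified. We show that this label model can be dispensed with. We allow the $d$ weak labels to depend on each other through unknown, class-specific interactions of any order. We assume only a bound on the strength of this dependence and a baseline rule that is right more often than not. From unlabeled data we construct an interval that contains the true Fréchet bounds with finite-sample confidence. Up to a constant factor and an additive tolerance, it is no wider than the worst-case interval of an oracle who knows the label model and sees the weak labels through a small amount of noise. Quasi-polynomially many samples in $d$ suffice, and for a fixed number of classes the method is a linear program. We prove that both the noise and a quasi-polynomial sample size are necessary.

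## 1 Introduction

In programmatic weak supervision, features $X$ come with a vector $Z$ of votes from heuristics or pretrained models, and the label $Y$ is never observed. Maia Polo, Maity, Yurochkin, Banerjee and Sun [1] showed that the performance of a classifier can nevertheless be bounded, given a *label model* for $P_{Y,Z}$.

The label model is the weak point of this approach. Fitting it without labels requires structure, usually conditional independence or a known dependency graph, and wrong structure gives wrong bounds. One experiment in [1] returns $[0.12,0.61]$ for a classifier whose accuracy is $0.76$. The misspecification theorem of [1] controls the damage by the distance to the true label model, which is unknown. This paper asks whether evaluation is possible with no label model, and what it costs.

**Fréchet bounds and their width:** Fix a metric $g:\mathcal X\times\mathcal Y\times\mathcal Z\to[0,1]$, such as $g=\mathbf 1[h(x)=y]$ for the accuracy of $h$. The Fréchet bounds are
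$$L=\inf_{\pi\in\Pi}\mathbb E_\pi g(X,Y,Z),\qquad U=\sup_{\pi\in\Pi}\mathbb E_\pi g(X,Y,Z),$$
where $\Pi$ contains all laws with marginals $P_{X,Z}$ and $P_{Y,Z}$.

Let $e_0$ be the Bayes error for predicting $Y$ from $Z$. Replacing $Y$ by its Bayes prediction shows that $U-L\le 2e_0$. Conversely, if $h(X)$ and $Y$ have the same law given $Z$, then for accuracy $U=1$, while the conditionally independent coupling gives $L\le 1-e_0$. So the worst-case width lies between $e_0$ and $2e_0$ even with a perfect label model. To compete with it, we need not identify the label model. It suffices to predict $Y$ with error comparable to the Bayes error, and to certify this without labels.

**Contributions:**

1. We turn any rule for aggregating the votes into an interval that contains $[L,U]$ under a nonparametric bound on dependence (Theorem 1).
2. We learn a rule whose interval has width at most a constant times the Bayes error from slightly noisy votes, plus a tolerance (Theorem 2). This is the main result. It needs $\exp(O(\log^4 d))$ samples, although there are $2^d$ vote patterns.
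3. We show that $\exp(\Omega(\log^2 d))$ samples are necessary and that the noise cannot be removed (Theorem 4).

### 1.1 Related work

**Weak supervision:** Existing treatments of dependent labelers model the dependence through a known graph [2], a learned sparse graph [3], latent groups or confounders [4, 5], or an Ising model [6]. Steinhardt and Liang [7] estimate risk from conditionally independent views. The principle that a stable rule must be accurate if each class expands comes from co-training and self-training [8, 9], and Theorem 1 is an instance of it. Theorem 2 must also find a nearly optimal rule, with no assumption that one lies in a given hypothesis class. To our knowledge, no such guarantee was known under nonparametric dependence.

**Partial identification:** Chen, Rambachan and Tamer [10] show that under unrestricted dependence even the class prevalence is completely unidentified. They obtain bounds from external calibration. Our bounds use no labeled data.

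**Polynomial approximation:** Our dependence condition is due to Eldan and Shamir [11], and our analysis uses stochastic localization [12, 13]. Low-degree approximation under a *single* measure has recently been obtained from heat flow and localization [14–16]. Lemma B.2 is a version of that argument and of Poon's frequency monotonicity [17], and we claim no novelty for it. The new step is the passage to mixtures, whose covariance can be of order $d$. We also borrow Appell polynomial estimates from Liu and Li [18], who cluster mixtures with separated means. Here the classes may agree in their first $\Omega(\log d)$ moments.

### 1.2 Notation

Let $\mathcal Y=\{1,\dots,K\}$ and $\mathcal Z=\{-1,1\}^d$, with $K\ge2$ and $d\ge3$. Multiclass votes and abstentions are encoded by several bits. Write $\mu_y=P_{Z\mid Y=y}$, $p_y=\mathbb P(Y=y)$ and $p_{\min}=\min_y p_y>0$.

The vector $Z^\delta$ is $Z$ with each bit flipped independently with probability $\delta$, and $e_\delta$ is the Bayes error for predicting $Y$ from $Z^\delta$. For a signed measure $\sigma$, we write $\sigma^\delta$ for its image under this noise and $\|\sigma\|$ for the total mass of $|\sigma|$. Monomials are denoted $\chi_S(z)=\prod_{j\in S}z_j$.

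## 2 Bounding performance without a label model

We first state the assumptions. We then certify a given aggregation rule, show how to learn a nearly optimal one, and state the moment theorem behind the learning guarantee.

### 2.1 Assumptions

For a law $\mu$ on $\mathcal Z$ and $x\in\mathbb R^d$, let $\mu^x(z)\propto\mu(z)e^{x\cdot z}$ be its tilt. Define
$$\mathcal M_\kappa=\{\mu:\ \operatorname{Cov}(\mu^x)\preceq\kappa I\ \text{ for all }x\in\mathbb R^d\},\qquad \kappa\ge1 .$$

**Assumption 1.** Every $\mu_y$ belongs to $\mathcal M_\kappa$.

In words, the votes have bounded covariance given the label, and this remains true after seeing independent noisy readings of them. The assumption covers the following cases.

- Conditionally independent bits, with $\kappa=1$.
- Arbitrary dependence inside unknown, mutually independent groups of at most $\kappa$ bits.
- Ising laws $\mu_y\propto\exp(\frac12z^\top J_yz+h_y\cdot z)$ on any graph, with $0\preceq J_y\preceq(1-1/\kappa)I$. This is the Poincaré inequality of [19] applied to linear functions.
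- Negatively dependent (Rayleigh) laws, with $\kappa=2$ [11].

Reweighting $\mu$ by any function with values in $[1,B]$ multiplies $\kappa$ by at most $B$. Hence the class has exponentially many degrees of freedom, and $P_{Y,Z}$ is in general not identified.

The second assumption ties the classes to their names.

**Assumption 2.** A known rule $b:\mathcal Z\to\mathcal Y$, such as majority vote, satisfies $\mathbb P(b(Z)=y\mid Y=y)\ge\frac12+\gamma$ for all $y$ and some $\gamma\ge0$.

### 2.2 Certifying an aggregation rule

Fix $\delta\in(0,\frac12)$ and $\beta\in(0,1)$, and put $A=\delta^{-2\kappa}$. Given $Z$, let $V$ and $V'$ be independent copies of $Z^{\delta/2}$. The evaluator generates them for each point of an i.i.d. sample $\{(X_i,Z_i)\}_{i=1}^n$.

For a rule $f:\mathcal Z\to\mathcal Y$, let $\hat g$, $\hat N$ and $\hat M_a$ ($a\in\mathcal Y$) be the respective sample means of
$$g(X,f(V),Z),\qquad \mathbf 1[f(V)\ne f(V')],\qquad \mathbf 1[f(V)=a]\,\big(2\cdot\mathbf 1[b(Z)=a]-1\big).$$
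Set $\xi=\sqrt{2\log(2(K+2)/\beta)/n}$ and $\hat r=A(\hat N+\xi)$. If $\min_a\hat M_a>\hat r+\xi$, report
$$\hat I=[\hat g-\hat r-\xi,\ \hat g+\hat r+\xi]\cap[0,1].$$
Otherwise report $\hat I=[0,1]$.

**Theorem 1.** *Let Assumptions 1 and 2 hold. Let $f$ be independent of the sample, and write $\operatorname{err}(f)=\mathbb P(f(V)\ne Y)$. With probability at least $1-\beta$, both of the following hold.*

1. $[L,U]\subseteq\hat I$.
2. *If $3A(\operatorname{err}(f)+2\xi)<2\gamma p_{\min}$, then $|\hat I|\le4A(\operatorname{err}(f)+2\xi)$.*

The rule $f$ may come from a misspecified label model. Misspecification can then widen the interval, but it cannot invalidate it.

### 2.3 Learning the aggregation rule

For each class $a$, consider the label-free objective
$$J_a(\varphi)=\mathbb E\big|\varphi(V)-\mathbf 1[b(Z)=a]\big|+2A\,\mathbb E|\varphi(V)-\varphi(V')|. \tag{1}$$
On a second sample of size $n$, let $\hat\varphi_a$ minimize the empirical version of $J_a$ over a class $\Phi$ of real functions on $\mathcal Z$. We apply Section 2.2 to $\hat f=\arg\max_a\hat\varphi_a$.

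**Theorem 2.** *Let Assumptions 1 and 2 hold with $\gamma>0$. Let $\varepsilon\in(0,1)$ and $\omega=1/(\varepsilon\gamma p_{\min})$. In each case below, with probability at least $1-2\beta$,*
$$[L,U]\subseteq\hat I\qquad\text{and}\qquad|\hat I|\le\frac{8\,\delta^{-4\kappa}}{\gamma^2p_{\min}}\,e_\delta+\varepsilon .$$
*When $e_\delta\le\delta^{4\kappa}\gamma^2p_{\min}/8$, the coefficient of $e_\delta$ improves to $20\,\delta^{-4\kappa}/\gamma$.*

*(a) **Any number of classes.** $\Phi$ is a finite class constructed in Appendix A, and $n\ge\exp(C\log^4d\,\log\omega)\log(2/\beta)$, where $C=C(\kappa,\delta)$.*

*(b) **Linear programming.** $\Phi$ consists of the polynomials of degree at most $k=\lceil C(\log d)^{3K-3}\log\omega\rceil$ whose coefficients have $\ell_1$ norm at most $d^k$, and $n\ge d^{3k}\log(2/\beta)$, where $C=C(\kappa,\delta,K)$. Fitting then amounts to $K$ linear programs of size polynomial in $n$.*

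An oracle who knows the label model and observes $Z^\delta$ has worst-case Fréchet width at least $e_\delta$. Theorem 2 matches this up to a factor that depends neither on $d$ nor on the form of the interactions. The value of $\omega$ only affects the choice of $\Phi$, so guessing it wrongly does not affect coverage.

### 2.4 Low-degree moments of mixtures

The difficulty in Theorem 2 is that the Bayes rule has no prescribed form. The next result shows that low-degree statistics capture everything that survives the noise.

**Theorem 3.** *Let $K\ge1$, $\mu_1,\dots,\mu_K\in\mathcal M_\kappa$ and $\eta\in(0,\frac12]$. Let $\sigma$ be a signed measure with $|\sigma|\le\sum_y\mu_y$ and $|\int\chi_S\,d\sigma|\le d^{-k}$ for all $|S|\le k$. Then*
$$\|\sigma^\eta\|\le C\exp\!\big(-ck/(\log d)^{3K-3}\big),$$
*where $C,c>0$ depend only on $\kappa$, $\eta$ and $K$.*

The proof reveals $Z$ gradually through a Gaussian channel. Early on, $\sigma$ is nearly invisible because its moments are small. We show that it stays so while the classes are hard to tell apart. Once some classes separate, we split $\sigma$ and use induction. The key fact, Lemma B.5, is that two laws in $\mathcal M_\kappa$ cannot separate abruptly.

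## 3 Comparison with the oracle

### 3.1 Lower bounds

Theorem 2 uses more than polynomially many samples and compares with a noisy oracle. Both are unavoidable.

**Theorem 4.** *Let $\mathcal Y=\{-1,1\}$, $X=Z$ and $h=b=Z_1$, and let $\kappa\ge3$ be an integer. Suppose an interval $\hat I$ built from $n$ unlabeled samples covers the accuracy of $h$ with probability at least $0.95$, under every law with balanced classes that satisfies Assumptions 1 and 2 with $\gamma=\frac14$. Fix $\delta\in(0,\frac12)$.*

*(a) There is $c=c(\delta)>0$ such that, for large $d$ and $n\le d^{\,c\log d}$, one of these laws has $e_\delta\le\exp(-cd^{1/4})$ and $\mathbb P(|\hat I|\ge\frac14)\ge\frac34$.*

*(b) For $d\ge\kappa$ and every $n$, one of these laws has $e_0=0$, $e_\delta\le(4\delta)^{\kappa/2}$ and $\mathbb P(|\hat I|\ge\frac14)\ge0.9$.*

By part (b), $e_\delta$ cannot be replaced by $e_0$ in Theorem 2, and its coefficient must be $\delta^{-\Omega(\kappa)}$ as $\delta\to0$.

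### 3.2 The cost of the noise

For the standard label model, the noise costs an $O(\delta)$ fraction of the error exponent.

**Proposition 5.** *Suppose the bits are independent given $Y$, and $|\mathbb E[Z_j\mid Y]|\le1-\tau$ for all $j$ and some $\tau>0$. Then $e_\delta\le Ce_0^{1-C\delta}$ for $\delta\le c$, where $C,c>0$ depend only on $\tau$ and $p_{\min}$.*

## 4 Discussion

### 4.1 Extensions

Only $\hat g$ depends on the metric. Replacing $K+2$ by $K+1+m$ in $\xi$ therefore gives simultaneous intervals for $m$ metrics or classifiers, as needed for model selection. Taking $g=\mathbf 1[h(x)=y=1]$, $g=\mathbf 1[h(x)=1]$ and $g=\mathbf 1[y=1]$ bounds the numerators and denominators of precision, recall and $F_1$. The class prior need not be known.

### 4.2 Limitations

The parameter $\kappa$ must be supplied, and is best treated as a sensitivity parameter. An error source shared by all labelers can make it of order $d$, and the bounds are then uninformative. Our benchmark is the oracle's worst-case width, and for a particular classifier the oracle may do better. The constants are not optimized, and we report no experiments. The logarithm of the optimal sample size lies between orders $\log^2d$ and $\log^4d$, and we do not determine it.

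## A Proofs for the evaluation results

**Proof of Theorem 1.** By Hoeffding's inequality, with probability at least $1-\beta$ all $K+2$ sample means are within $\xi$ of their expectations. We work on this event and write $N=\mathbb E\hat N$ and $M_a=\mathbb E\hat M_a$.

For part 1, we may assume $\min_a\hat M_a>\hat r+\xi$. Let $s(y)$ be a most likely value of $f(V)$ given $Y=y$. By Lemma A.1,
$$\mathbb P(f(V)\ne s(Y))\le\sum_a\mathbb E\operatorname{Var}(\mathbf 1[f(V)=a]\mid Y)\le A\sum_a\mathbb E\operatorname{Var}(\mathbf 1[f(V)=a]\mid Z)=AN\le\hat r.$$
Hence, for every $a$,
$$\mathbb E\big[\mathbf 1[s(Y)=a]\,(2\cdot\mathbf 1[b(Z)=a]-1)\big]\ge M_a-\hat r>0.$$
By Assumption 2, classes other than $a$ contribute at most zero to the left side. So $s(a)=a$ for all $a$, and $\operatorname{err}(f)\le\hat r$.

Now $\operatorname{err}(f)$ depends only on $P_{Y,Z}$, and $\mathbb Eg(X,f(V),Z)$ depends only on $P_{X,Z}$. Thus $|\mathbb E_\pi g(X,Y,Z)-\hat g|\le\hat r+\xi$ for every $\pi\in\Pi$.

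For part 2, note that $N\le2\operatorname{err}(f)$ and $M_a\ge2\gamma p_a-\operatorname{err}(f)$. The first gives $\hat r+\xi\le2A\operatorname{err}(f)+3A\xi$. Together with the second, the stated condition then implies $\min_a\hat M_a>\hat r+\xi$, so $|\hat I|\le2(\hat r+\xi)$. ∎

**Proof of Theorem 2.** Write $d_a(\varphi)=\mathbb E|\varphi(V)-\mathbf 1[Y=a]|$, and let $\hat J_a$ be the empirical objective. Put
$$\alpha=\sum_a\inf_{\varphi\in\Phi}d_a(\varphi),\qquad\zeta=\max_a\sup_{\varphi\in\Phi}|\hat J_a(\varphi)-J_a(\varphi)|.$$
If $\hat f(V)\ne Y$, then $\sum_a|\hat\varphi_a(V)-\mathbf 1[Y=a]|\ge1$. Lemma A.2 therefore gives
$$\operatorname{err}(\hat f)\le\sum_ad_a(\hat\varphi_a)\le\frac{5A\alpha+2K\zeta}{2\gamma}.$$

Let $\varepsilon_1=c\,\omega^{-2}$ with $c=c(\kappa,\delta)$ small. We show below that in both cases $\alpha\le2e_\delta+4\varepsilon_1$, and that $\zeta\le\varepsilon_1$ with probability at least $1-\beta$. Also $\xi\le\varepsilon_1$ and $K\le1/p_{\min}$. It follows that
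$$\operatorname{err}(\hat f)+2\xi\le\frac{5Ae_\delta}{\gamma}+\frac{\varepsilon\gamma p_{\min}}{25A}.$$
If $e_\delta\le\gamma^2p_{\min}/(8A^2)$, Theorem 1 gives $|\hat I|\le20A^2e_\delta/\gamma+\varepsilon$. This implies the general bound, since $\gamma p_{\min}\le\frac14$. For larger $e_\delta$, the general bound exceeds $1$.

It remains to bound $\alpha$ and $\zeta$. Let $\eta=\delta/(2-2\delta)$, so that $(Y,V^\eta)$ has the law of $(Y,Z^\delta)$. For a rule $f$, define $F^f_a(v)=\mathbb P(f(v^\eta)=a)$. Then
$$\sum_ad_a(F_a^f)=2\,\mathbb P(f(Z^\delta)\ne Y). \tag{2}$$

*Case (a).* Let $k=\lceil C\log^3d\,\log\omega\rceil$. Partition the possible vectors of moments of degree at most $k$ into boxes of side $d^{-k}$. Choose one member of $\mathcal M_\kappa$ from each box that contains one. This gives at most $(3d^k)^{(d+1)^k}$ laws. If $\mu$ and $\nu$ share a box, Theorem 3 with $K=2$ and $\sigma=\mu-\nu$ gives $\|\mu^\delta-\nu^\delta\|\le\varepsilon_1$.

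Form all models whose class-conditional laws come from this list and whose prior comes from an $\varepsilon_1$-net in $\ell_1$. Let $\Phi$ contain the functions $F_a^f$, where $f$ ranges over the Bayes rules of these models for $Z^\delta$.

One of the models is within total variation distance $\varepsilon_1$ of the true law of $(Y,Z^\delta)$. Its Bayes rule has true error at most $e_\delta+2\varepsilon_1$, so (2) bounds $\alpha$. Since $K\le\omega$, we have $\log|\Phi|\le\exp(C\log^4d\,\log\omega)$. Hoeffding's inequality and a union bound then control $\zeta$.

*Case (b).* Let $f$ be the true Bayes rule for $Z^\delta$, and let $F=F_a^f$. Write $\|q\|_1$ for the $\ell_1$ norm of the coefficients of a polynomial $q$. Linear programming duality gives
$$\min_{\deg q\le k}\Big\{\mathbb E|F(V)-q(V)|+d^{-k}\|q\|_1\Big\}=\max\Big\{\int F\,d\sigma:\ |\sigma|\le P_V,\ \Big|\int\chi_S\,d\sigma\Big|\le d^{-k}\text{ for }|S|\le k\Big\}.$$
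By Lemma A.3, $P_V$ is a mixture of $K$ laws in $\mathcal M_{\kappa+1}$. Since $\int F\,d\sigma\le\|\sigma^\eta\|$, Theorem 3 bounds the right side by $\varepsilon_1/K$. The minimizer thus lies in $\Phi$ and is within $\varepsilon_1/K$ of $F$ in $L^1(P_V)$. With (2), this bounds $\alpha$.

Finally, the Rademacher bound for an $\ell_1$ ball over at most $(d+1)^k$ features with values $\pm1$, combined with contraction and McDiarmid's inequality, gives
$$\zeta\le CAd^k\sqrt{(k\log d+\log(K/\beta))/n}\le\varepsilon_1$$
with probability at least $1-\beta$. ∎

### A.1 Auxiliary lemmas

**Lemma A.1.** *If $Z\sim\mu\in\mathcal M_\kappa$, then every $\varphi:\mathcal Z\to\mathbb R$ satisfies*
$$\operatorname{Var}\varphi(V)\le A\,\mathbb E\operatorname{Var}(\varphi(V)\mid Z),\qquad\mathbb E|\varphi(V)-\mathbb E\varphi(V)|\le A\,\mathbb E|\varphi(V)-\varphi(V')|.$$

*Proof.* We use the process $\theta_t$ of Appendix B and the variance conservation argument of [12, 13]. For $u:\mathcal Z\to\mathbb R$, Itô's formula gives
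$$\frac d{dt}\mathbb E\operatorname{Var}(u(Z)\mid\theta_t)=-\mathbb E|\operatorname{Cov}(u(Z),Z\mid\theta_t)|^2\ge-\kappa\,\mathbb E\operatorname{Var}(u(Z)\mid\theta_t).$$
At $T=2\log(1/\delta)$, each coordinate of $\theta_T$ has the wrong sign with probability at most $\frac12e^{-T/2}=\delta/2$. So $V$ can be generated from $\theta_T$. Since $e^{\kappa T}=A$, we get $\operatorname{Var}\mathbb E[u(Z)\mid V]\le(1-1/A)\operatorname{Var}u(Z)$.

An operator and its adjoint have the same norm, so $\operatorname{Var}\mathbb E[\varphi(V)\mid Z]\le(1-1/A)\operatorname{Var}\varphi(V)$. This is the first claim. Apply it to $\mathbf 1[\varphi>s]$ and integrate over $s$. This gives $\mathbb E|\varphi(V)-\varphi(V'')|\le A\,\mathbb E|\varphi(V)-\varphi(V')|$ for an independent copy $V''$ of $V$. Jensen's inequality yields the second claim. ∎

**Lemma A.2.** *With $j_a=\mathbb P(\mathbf 1[b(Z)=a]\ne\mathbf 1[Y=a])$, every $\varphi$ satisfies*
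$$2\gamma\,d_a(\varphi)\le J_a(\varphi)-j_a\le5A\,d_a(\varphi).$$

*Proof.* The upper bound is the triangle inequality. For the lower bound, let $\bar\varphi=\mathbb E[\varphi(V)\mid Y]$ and $w=\mathbb E|\varphi(V)-\bar\varphi|$. By Lemma A.1 within each class, the second term of (1) is at least $2w$. The first term is at least $\mathbb E|\bar\varphi-\mathbf 1[b(Z)=a]|-w$.

By Assumption 2, the function $s\mapsto\mathbb E\big[\,|s-\mathbf 1[b(Z)=a]|\mid Y\big]$ is minimized at $s=\mathbf 1[Y=a]$ and grows away from that point with slope at least $2\gamma$. Therefore
$$J_a(\varphi)\ge j_a+2\gamma\,\mathbb E|\bar\varphi-\mathbf 1[Y=a]|+w\ge j_a+2\gamma\,d_a(\varphi).\qquad∎$$

**Lemma A.3.** *If $Z\sim\mu\in\mathcal M_\kappa$, then the law of $V$ is in $\mathcal M_{\kappa+1}$.*

*Proof.* Tilt the joint law of $(Z,V)$ by $e^{x\cdot V}$. The marginal of $Z$ becomes a tilt of $\mu$. Given $Z$, the $V_j$ remain independent, with variances at most $1$. Their means are affine in $Z_j$, with slopes in $[-1,1]$. The law of total covariance gives $\operatorname{Cov}(V)\preceq(1+\kappa)I$. ∎

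## B A proof for the moment theorem

Fix $T=\max\{1,2\log(1/(2\eta))\}$. Constants $C,c$ depend only on $\kappa$, $T$ and $K$, and all times are at most $2T$.

Let $\theta_t=tZ+B_t$, where $B$ is an independent Brownian motion in $\mathbb R^d$. For a signed measure $\sigma$, write $\hat\sigma(x)=\sum_z\sigma(z)e^{x\cdot z}$. Its image $\sigma_t$ under the channel $Z\mapsto\theta_t$ has density $e^{-td/2}\hat\sigma$ with respect to $N(0,tI)$. As in Lemma A.1, $Z^\eta$ can be generated from $\theta_T$, so $\|\sigma^\eta\|\le\|\sigma_T\|$.

We use the following standard facts (see [11, Section 2]). If $Z\sim\mu$, its law given the path up to time $t$ is the tilt $\mu^{\theta_t}$. Moreover,
$$d\theta_t=m_\mu(\theta_t)\,dt+dW_t,\qquad m_\mu=\nabla\log\hat\mu, \tag{3}$$
for a Brownian motion $W$. For $\mu\in\mathcal M_\kappa$, the matrix $\Sigma_\mu=\nabla m_\mu$ satisfies $0\preceq\Sigma_\mu\preceq\kappa I$. Given $\theta_t=x$, the later increments form the same process for $\mu^x$.

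Both $\hat\sigma$ and $\hat\mu$ are eigenfunctions of the Laplacian with eigenvalue $d$. So $G=\hat\sigma/\hat\mu$ satisfies
$$\tfrac12\operatorname{tr}\nabla^2 G+m_\mu\cdot\nabla G=0. \tag{4}$$
Thus $G(\theta_t)$ is a martingale under $\mu$, and $\mathbb E_\mu|G(\theta_t)|=\|\sigma_t\|$. The functions we differentiate grow at most exponentially, as do their derivatives. This justifies the uses of Itô's formula and integration by parts.

Finally, solve (3) for two laws $\mu,\nu$ with the same $W$, and define
$$\Delta_t(\mu,\nu)^2=\mathbb E\int_0^t|m_\mu(\theta^\mu_s)-m_\nu(\theta^\nu_s)|^2ds.$$
This is a pseudometric, and it is continuous and nondecreasing in $t$.

**Proof of Theorem 3.** Expand $e^{x\cdot z}=\prod_j(\cosh x_j+z_j\sinh x_j)$. For $x_j\sim N(0,t)$, we have $e^{-t/2}\mathbb E\cosh x_j=1$ and $e^{-t/2}\mathbb E|\sinh x_j|\le\sqrt t$. At $t=d^{-4}$, this gives
$$\|\sigma_t\|\le\sum_Sd^{-2|S|}\Big|\int\chi_S\,d\sigma\Big|\le(K+2)d^{-k}.$$
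It therefore suffices to prove that every $\sigma$ with $|\sigma|\le\sum_y\mu_y$ satisfies
$$\|\sigma_T\|\le C\|\sigma_u\|^{c/(\log d)^{3K-2}}\qquad\text{for all }u\in[d^{-4},T]. \tag{5}$$

We use induction on $K$. If $K=1$, then $|G|\le1$, and (5) follows from Lemma B.2 at times $u,T,2T$.

Let $K\ge2$. We may assume $\|\sigma_u\|=e^{-\ell}$ with $\ell>0$. Put $\Lambda=c'\ell/\log^3d$ for a small constant $c'$. Let $u^*$ be the first time $t\in[u,T]$ with $\max_y\Delta_t(\mu_1,\mu_y)^2\ge\Lambda$, and let $u^*=T$ if there is none. Then
$$\|\sigma_{u^*}\|\le Ce^{-\Lambda}.$$
This is immediate if $u^*=u$, and otherwise follows from Lemma B.7 and the choice of $c'$. If $u^*=T$, we are done.

Suppose $u^*<T$. The $K$ numbers $\Delta_{u^*}(\mu_1,\mu_y)$ range from $0$ to at least $\sqrt\Lambda$, so they have a gap of length at least $\sqrt\Lambda/K$. This splits the classes into two nonempty groups. By the triangle inequality, laws in different groups are at distance at least $\sqrt\Lambda/K$.

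Write $\sigma=\sigma'+\sigma''$, where $|\sigma'|$ and $|\sigma''|$ are dominated by the sums of the $\mu_y$ over the respective groups. Use $|a|+|b|\le|a+b|+2\min(|a|,|b|)$ and Lemma B.3(c) to get
$$\|\sigma'_{u^*}\|+\|\sigma''_{u^*}\|\le\|\sigma_{u^*}\|+2\sum_{y,y'\text{ in different groups}}\int\min(\mu_{y,u^*},\mu_{y',u^*})\le Ce^{-c\Lambda}.$$
Apply the induction hypothesis to $\sigma'$ and $\sigma''$ from time $u^*$. This yields $\|\sigma_T\|\le C\exp(-c\Lambda/(\log d)^{3K-5})$, which is (5). ∎

### B.1 Auxiliary lemmas

Throughout, $\mu,\nu\in\mathcal M_\kappa$, expectations are under $\mu$ unless indicated, and tensor norms are Euclidean. Put
$$v=m_\nu-m_\mu,\qquad R_t^2=\int_0^t|v(\theta_s)|^2ds,\qquad D_t=D_t(\mu,\nu)=\mathbb ER_t^2.$$
The field $v$ is $\kappa$-Lipschitz.

**Lemma B.1.** *For a smooth $F$ with the growth described above, evaluated at $\theta_t$,*
$$(\mathbb E|\nabla F|^2)^2\le\mathbb E|F|^2\,\Big(\mathbb E|\nabla^2F|^2+\tfrac1t\mathbb E|\nabla F|^2-\mathbb E\langle\nabla F,\Sigma_\mu\nabla F\rangle\Big).$$
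*The same holds for tensor-valued $F$, summing over components.*

*Proof.* Let $e^{-\psi}$ be the density of $\theta_t$, so that $\nabla^2\psi=I/t-\Sigma_\mu$. Let $\mathcal LF=\operatorname{tr}\nabla^2F-\nabla\psi\cdot\nabla F$. Integration by parts gives $\mathbb E|\nabla F|^2=-\mathbb E[F\mathcal LF]$ and Bochner's identity
$$\mathbb E|\mathcal LF|^2=\mathbb E|\nabla^2F|^2+\mathbb E\langle\nabla F,\nabla^2\psi\,\nabla F\rangle.$$
Apply the Cauchy–Schwarz inequality. ∎

**Lemma B.2.** *Let $G=\hat\sigma/\hat\mu$ for any signed measure $\sigma$, and let $a(t)=\mathbb EG(\theta_t)^2$. For $0<t_1\le t_2<t_3$,*
$$a(t_2)\le a(t_1)^\alpha a(t_3)^{1-\alpha}\qquad\text{whenever}\quad 0\le\alpha\le e^{-\kappa t_3}\frac{\log(t_3/t_2)}{\log(t_3/t_1)}.$$

*Proof.* Assume $\sigma\neq0$. Differentiating (4) shows that $\nabla G(\theta_t)$ has drift $-\Sigma_\mu\nabla G$. Hence
$$a'=\mathbb E|\nabla G|^2,\qquad a''=\mathbb E|\nabla^2G|^2-2\,\mathbb E\langle\nabla G,\Sigma_\mu\nabla G\rangle.$$
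Lemma B.1 gives $a'^2/a\le a''+(1/t+\kappa)a'$. Equivalently, $te^{\kappa t}(\log a)'$ is nondecreasing. So $\log a$ is convex in the variable $\int^te^{-\kappa s}ds/s$. The claim follows from this convexity and $a(t_1)\le a(t_3)$. ∎

We will use Gaussian concentration. Suppose a real functional $F$ of $W$ is $\lambda$-Lipschitz in the Cameron–Martin norm. Then $F-\mathbb EF$ is $\lambda$-sub-Gaussian, $\operatorname{Var}F\le\lambda^2$, and consequently
$$\mathbb Ee^{sF^2}\le\sqrt2\,e^{2s(\mathbb EF)^2}\qquad\text{for }0\le s\le1/(8\lambda^2). \tag{6}$$

**Lemma B.3.**

*(a) $e^{-\kappa t}\sqrt{D_t}\le\Delta_t(\mu,\nu)\le e^{\kappa t}\sqrt{D_t}$.*

*(b) As functionals of $W$, $\theta_t$ is $\sqrt te^{\kappa t}$-Lipschitz and $R_t$ is $\kappa te^{\kappa t}$-Lipschitz.*

*(c) $\int\min(\mu_t,\nu_t)\le C\exp(-c\Delta_t(\mu,\nu)^2)$.*

*(d) If $t\le1/(20\kappa)$, the $L^4$ norm of $(\hat\nu/\hat\mu)(\theta_t)$ is at most $2e^{7D_t}$.*

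*Proof.* Let $w_s=m_\nu(\theta_s^\nu)-m_\mu(\theta_s^\mu)$. Then $\theta^\nu_s-\theta^\mu_s=\int_0^sw$, so $|w_s-v(\theta_s^\mu)|\le\kappa\int_0^s|w|$. Gronwall's inequality and Young's convolution inequality give (a). Part (b) is Gronwall's inequality applied to (3).

For the rest, write $(\hat\nu/\hat\mu)(\theta_t)=\exp(M_t-R_t^2/2)$, where $M_t=\int_0^tv(\theta_s)\cdot dW_s$. Since $\mathbb Ee^{M_t/2-R_t^2/8}=1$,
$$\int\min(\mu_t,\nu_t)=\mathbb E\min(1,e^{M_t-R_t^2/2})\le\mathbb P(R_t\le\sqrt{D_t}/2)+e^{-D_t/32}.$$
By (b), $\mathbb ER_t\ge\sqrt{D_t}-C$. Concentration of $R_t$ and part (a) give (c).

For (d), use Cauchy–Schwarz and $\mathbb Ee^{8M_t-32R_t^2}=1$ to get $\mathbb Ee^{4M_t-2R_t^2}\le(\mathbb Ee^{28R_t^2})^{1/2}$. Inequality (6) applies because $(\kappa te^{\kappa t})^2\le1/224$. ∎

**Lemma B.4.** *For all $x$ and $r\ge0$, $|\nabla^rm_\mu(x)|^2\le d\,(e^2\kappa)^r(r!)^2$.*

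*Proof.* Since $\mathcal M_\kappa$ is closed under tilts, we may take $x=0$. Let $\Xi=\kappa\theta_{1/\kappa}$, which is $Z$ plus independent Gaussian noise. By Lemma B.3(b) and the Gaussian Poincaré inequality, $\operatorname{Var}F(\Xi)\le e^2\kappa\,\mathbb E|\nabla F(\Xi)|^2$.

Define the Appell tensors
$$\Psi_r(w)=\nabla_x^r\big[e^{x\cdot w}/\mathbb Ee^{x\cdot\Xi}\big]\Big|_{x=0}.$$
For $r\ge1$ we have $\mathbb E\Psi_r(\Xi)=0$. For a symmetric tensor $S$ with slices $S_i$, we have $\partial_i\langle S,\Psi_r\rangle=r\langle S_i,\Psi_{r-1}\rangle$. Applying the Poincaré inequality $r$ times gives
$$\mathbb E\langle S,\Psi_r(\Xi)\rangle^2\le(e^2\kappa)^r(r!)^2|S|^2.$$
The $j$th coordinate of $m_\mu(x)$ equals $\mathbb E[Z_je^{x\cdot\Xi}]/\mathbb Ee^{x\cdot\Xi}$. Its $r$th derivative at $0$ is therefore $\mathbb E[Z_j\Psi_r(\Xi)]$. By duality, this has squared norm at most $(e^2\kappa)^r(r!)^2$. Sum over $j$. ∎

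**Lemma B.5 (no abrupt separation).** *For $t\le T$ and $0\le s\le c/\log^2d$,*
$$\Delta_{(1+s)t}(\mu,\nu)^2\le C\big(\Delta_t(\mu,\nu)^2+1\big).$$

*Proof.* Assume $\mu\ne\nu$. Fix $0<t\le2T$ and let $a_j=t^j\,\mathbb E|\nabla^jv(\theta_t)|^2$. Lemma B.1 applied to $\nabla^{j-1}v$ gives $a_j^2\le a_{j-1}(a_{j+1}+a_j)$, that is,
$$a_{j+1}/a_j\ge a_j/a_{j-1}-1.$$
Lemma B.4 gives $a_r\le4d(e^2\kappa tr^2)^r$.

Take $r=\lceil C\log d\rceil$ and $\Gamma=4e^3\kappa Tr^2$. If $a_1>\Gamma a_0$, the first $r$ ratios are all at least $\Gamma/2$. Then
$$a_1\le a_r(2/\Gamma)^{r-1}\le4de^2\kappa tr^2e^{1-r}\le t.$$
In either case, $a_1\le\Gamma a_0+t$.

The processes $m_\mu(\theta_t)$ and $m_\nu(\theta_t)$ are martingales under $\mu$ and $\nu$ respectively. So under $\mu$, the process $v(\theta_t)$ has drift $-\Sigma_\nu v$. Since $D_t'=\mathbb E|v|^2=a_0$, we obtain
$$tD_t''=t\,\mathbb E|\nabla v|^2-2t\,\mathbb E\langle v,\Sigma_\nu v\rangle\le a_1\le\Gamma D_t'+t.$$
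Integrating from $0$ gives $tD_t'\le(\Gamma+1)(D_t+T^2)$. Hence $D_{(1+s)t}+T^2\le e(D_t+T^2)$ for $t\le T$ and $s\le1/(\Gamma+1)$. Conclude by Lemma B.3(a). ∎

**Lemma B.6.** *Let $|\sigma|\le\sum_y\mu_y$. Let $0\le t_0<t_1\le t_2<t_3$ satisfy $t_3-t_0\le1/(20\kappa)$ and $\max_y\Delta_{t_3}(\mu_1,\mu_y)^2\le\Lambda$. Then*
$$\|\sigma_{t_2}\|\le e^{C(\Lambda+1)}\|\sigma_{t_1}\|^{c\alpha},\qquad\alpha=\frac{\log\frac{t_3-t_0}{t_2-t_0}}{\log\frac{t_3-t_0}{t_1-t_0}}.$$

*Proof.* Define
$$G=\hat\sigma/\hat\mu_1,\qquad H=\sum_y\hat\mu_y/\hat\mu_1,\qquad Q(x)=\sum_yD_{t_3-t_0}(\mu_1^x,\mu_y^x).$$
Write $G_i=G(\theta_{t_i})$, and let $\|\cdot\|_q$ be the $L^q$ norm under $\mu_1$ conditionally on $\theta_{t_0}=x$. Since $|G|\le H$, Lemma B.3(d) for the tilted laws gives
$$\|G_1\|_4\le\|G_3\|_4\le2H(x)e^{7Q(x)}.$$
Lemma B.2 for $\mu_1^x$ gives $\|G_2\|_2\le\|G_1\|_2^{\alpha/2}\|G_3\|_2^{1-\alpha/2}$. Hölder's inequality gives $\|G_1\|_2\le\|G_1\|_1^{1/3}\|G_1\|_4^{2/3}$.

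Put $u_i(x)=\|G_i\|_1/H(x)$, which lies in $[0,1]$ because $H(\theta_t)$ is a martingale. The three bounds combine to $u_2\le2u_1^{\alpha/6}e^{7Q}$. As $u_2\le1$, for every $\lambda\in(0,1]$ we have
$$u_2\le u_2^\lambda\le2u_1^{\alpha\lambda/6}e^{7\lambda Q}.$$
Let $\rho=K^{-1}\sum_y\mu_{y,t_0}=K^{-1}H\mu_{1,t_0}$, so that $\int u_i\,d\rho=\|\sigma_{t_i}\|/K$. By the Cauchy–Schwarz and Jensen inequalities,
$$\|\sigma_{t_2}\|\le2K\|\sigma_{t_1}\|^{\alpha\lambda/6}\Big(\int e^{14\lambda Q}d\rho\Big)^{1/2}.$$

It remains to bound the integral. Running (3) from two starting points with the same $W$ shows that $\sqrt Q$ is $C$-Lipschitz. Also,
$$\mathbb E_{\mu_1}Q(\theta_{t_0})\le\sum_yD_{t_3}(\mu_1,\mu_y)\le C\Lambda,\qquad\mathbb E|\theta_{t_0}^{\mu_y}-\theta_{t_0}^{\mu_1}|\le\sqrt{t_0\Lambda}.$$
So under every $\mu_y$, the variable $\sqrt{Q(\theta_{t_0})}$ has mean at most $C\sqrt\Lambda$. By Lemma B.3(b) it is $C$-Lipschitz in $W$. For a small constant $\lambda$, inequality (6) bounds the integral by $\sqrt2e^{C\Lambda}$. ∎

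**Lemma B.7.** *Let $|\sigma|\le\sum_y\mu_y$ and $d^{-4}\le u<u^*\le T$. If $\|\sigma_u\|\le1$ and $\max_y\Delta_{u^*}(\mu_1,\mu_y)^2\le\Lambda$, then*
$$\|\sigma_{u^*}\|\le e^{C(\Lambda+1)}\|\sigma_u\|^{c/\log^3d}.$$

*Proof.* Let $w=1/(80\kappa)$. Take $s=c/\log^2d$ as in Lemma B.5, with $sT\le w$. Up to time $(1+s)u^*$, all squared distances from $\mu_1$ are then at most $C(\Lambda+1)$.

Start from $t_1=u$ and apply Lemma B.6 repeatedly, always with $t_0=\max(t_1-w,0)$.

- If $t_1+2w\le u^*$, take $t_2=t_1+w$ and $t_3=t_1+2w$, and continue from $t_2$.
- Otherwise take $t_2=u^*$ and $t_3=(1+s)u^*$, and stop.

There are at most $T/w+1$ steps, and each has $t_3-t_0\le4w$. The numerator of $\alpha$ is at least $\log(3/2)$, except in the last step, where it is at least $\log(1+s)$. The denominator is at most $\log4$, except in the first step, where it is at most $C\log d$. So the exponents multiply to at least $c/\log^3d$. ∎

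## C Proofs for the comparison with the oracle

**Proof of Theorem 4.** Unused bits are set to $1$.

*(a)* Let $m=\lfloor\sqrt{d-1}\rfloor$. Let $k$ be the largest odd integer with $(1-2\delta)^{2k}\ge m^{-1/2}$, and let $M=\binom mk=d^{\Omega(\log d)}$. On $\{-1,1\}^m$ define
$$q=M^{-1/2}\sum_{|S|=k}w_S\chi_S,\qquad\psi=\sin q,$$
where the $w_S$ are independent standard Gaussians. Inner products and norms below use the uniform measure. Since $\psi$ is odd, $1+\psi/2$ is a probability density.

Define $P_w$ as follows. The label $Y$ is uniform, and $Z_1=Y$ with probability $\frac34$. There are $m$ further blocks of $m$ bits, independent of each other and of $Z_1$ given $Y$. Each block is uniform if $Y=-1$ and has density $1+\psi/2$ if $Y=1$. This density lies in $[\frac12,\frac32]$, so Assumption 1 holds with $\kappa=3$. The accuracy of $h$ is $\frac34$.

*The Bayes error is small.* The variable $\langle\psi,q\rangle$ has mean $e^{-1/2}$, and its variance is at most $4/M$ by the Gaussian Poincaré inequality. So with probability $1-O(1/M)$ we have $\langle\psi,q\rangle\ge\frac12$ and $\|q\|_2^2\le2$. Call such $w$ good.

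For good $w$, the degree-$k$ part of $\psi$ has squared norm at least $\frac18$. After noise, a block therefore has density $1+x$, where $|x|\le\frac12$ and $\mathbb Ex^2\ge m^{-1/2}/32$. In this range $\sqrt{1+x}\le1+x/2-x^2/16$. The Bhattacharyya bound over the $m$ blocks gives $e_\delta\le\exp(-\sqrt m/512)$.

*The signal is undetectable.* Let $\psi'$ be an independent copy of $\psi$. Given $\psi'$, the map $w\mapsto\langle\psi,\psi'\rangle$ is odd, and it is $M^{-1/2}$-Lipschitz by Bessel's inequality. Consider $nm$ blocks drawn from $1+\psi/2$, with their joint law averaged over $w$. Its $\chi^2$ divergence from the uniform law is
$$\mathbb E(1+\langle\psi,\psi'\rangle/4)^{nm}-1\le\exp\big((nm)^2/(32M)\big)-1.$$
When $nm\le\sqrt M$, the total variation distance is thus at most $0.09$. The sample can be generated from these blocks. So its law, averaged over $w$, is within $0.09$ of the law in which all used bits are uniform.

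The uniform law also arises from an admissible model with $Y=Z_1$, in which the accuracy is $1$. Averaged over $w$, the interval therefore contains both $\frac34$ and $1$ with probability at least $0.81$. For large $d$, some good $w$ attains probability at least $\frac34$.

*(b)* Let the first $\kappa$ bits equal one uniform sign. In one model this sign is $Y$. In another it agrees with $Y$ with probability $\frac34$, in each class. Both are admissible and give the same law of $Z$. The accuracies are $1$ and $\frac34$, so $\hat I$ contains both with probability at least $0.9$. In the first model $e_0=0$, and the Bhattacharyya bound gives $e_\delta\le(4\delta)^{\kappa/2}$. ∎

**Proof of Proposition 5.** For a pair of classes with laws $\mu,\nu$, let $o_\delta=\sum_z\min(\mu^\delta(z),\nu^\delta(z))$. Then $e_0\ge p_{\min}o_0$ for every pair, and $e_\delta$ is at most the sum of $o_\delta$ over pairs. So it suffices to show $o_\delta\le Co_0^{1-C\delta}$.

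Let $u,v$ be the two mean vectors. Hoeffding's inequality gives $o_0\le2e^{-|u-v|^2/8}$. Put $\rho=2\delta/\tau$ and $\eta=1-(1-\rho)(1-2\delta)=O(\delta)$. With probability $\rho$, replace the $j$th noisy bit by an independent bit with mean $\eta(u_j+v_j)/(2\rho)$, which lies in $[-1,1]$. This turns $\mu^\delta$ into the product law $\mu'$ with mean $u+\eta(v-u)/2$, and it acts symmetrically on $\nu^\delta$.

We have $d\mu'/d\mu=\prod_j(1+x_j)$, where the $x_j$ are independent and centered under $\mu$, and $|x_j|\le\eta|u_j-v_j|/(2\tau)$. Hölder's inequality with exponent $1/\eta$ and Hoeffding's lemma give, for every event $E$,
$$\mu'(E)\le\mu(E)^{1-\eta}\exp\big(\eta|u-v|^2/(8\tau^2)\big).$$
Apply this and its analogue for $\nu$ to the error events of the optimal test between $\mu$ and $\nu$. We obtain $o_\delta\le2o_0^{1-\eta}(2/o_0)^{\eta/\tau^2}$, as required. ∎
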